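# Occupancy Stability when Sizes Depend on the Hospital

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hospital Residents problem with sizes (HRS), an occupancy-stable matching always exists and can be found in near-linear time by treating large agents before small ones. We ask what happens when the size of an agent depends on the hospital, so that no such order is available. We show that an occupancy-stable matching still always exists. Moreover, one can be reached from any matching by resolving at most $2m$ occupancy-blocking pairs, where $m$ is the number of acceptable pairs.

The complexity, however, changes sharply. With sizes written in binary, finding an occupancy-stable matching is $\mathrm{FP}^{\mathrm{NP}}$-complete, even if the sizes of each agent agree up to a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. If they agree up to an additive term $\Delta$, the problem is solvable in time polynomial in $\Delta$ and the input length. Existence extends to agents that may join up to a given number of hospitals. It can fail once a single agent assigns sizes to its hospitals, and deciding existence is then $\Sigma_2^p$-complete for binary sizes.

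## 1 Introduction

In the Hospital Residents problem [9], agents and hospitals rank each other, and we seek a stable assignment that respects the capacities of the hospitals. In the HRS problem [14], an agent may occupy several positions. It may be a refugee family that needs several beds, or a group of siblings applying to a day-care centre. Such instances need not have a stable matching.

McDermid and Manlove [14] suggested a weaker notion, in which a hospital refuses every exchange that would leave it less occupied. Balasundaram, Krishnashree, Limaye and Nasre [3] call it *occupancy stability*. They proved that an occupancy-stable matching always exists, as did Rodríguez and Manlove [16] independently. Both algorithms give precedence to larger agents. In [3], the agents are matched one size at a time, from largest to smallest. Earlier decisions are never revisited, since a small agent cannot displace a large one.

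This argument needs all hospitals to agree on which agents are large, and in the motivating applications they need not. One locality counts beds, another counts rooms, and a third has a single house that it can give to any one family. Likewise, the length of a job depends on the machine, and the wage of a worker depends on the employer. The definition of occupancy stability still makes sense, because it compares sizes only within one hospital. We therefore ask:

> *Do the existence and the efficient computation of occupancy-stable matchings depend on the hospitals agreeing about sizes?*

We show that existence does not, whereas efficient computation does, unless $\mathrm P=\mathrm{NP}$.

### 1.1 Notation and problem definition

An instance of *Hospital Residents with hospital-dependent sizes* (HRDS) is a bipartite graph $G=(\mathcal A\cup\mathcal H,E)$ of agents and hospitals, with $n$ vertices and $m$ edges. Each vertex $v$ has a strict order $\succ_v$ on its neighbours $\mathcal N(v)$. Each hospital $h$ has a capacity $q(h)$ and assigns a size $s_h(a)$ to each $a\in\mathcal N(h)$. Sizes and capacities are positive integers, written in binary unless stated otherwise. HRS is the case in which $s_h(a)$ does not depend on $h$.

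We write $s_h(S)=\sum_{a\in S}s_h(a)$, and we abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ to $S+a$ and $S-a$. A set $S\subseteq\mathcal N(h)$ is *feasible* if $s_h(S)\le q(h)$. A *matching* $M$ assigns each agent $a$ to at most one neighbour $M(a)$, so that the set $M(h)$ of agents at each hospital is feasible. The *occupancy* of $h$ is $O_M(h)=s_h(M(h))$, and $h$ is *full* if $O_M(h)=q(h)$. An agent prefers every neighbour to being unmatched.

**Definition 1 (Entering).** Let $S$ be feasible at $h$ and let $a\in\mathcal N(h)\setminus S$. Agent $a$ *can enter* $S$ if there is a possibly empty set $X\subseteq S$, called a *witness*, such that

- **(E1)** $a\succ_h x$ for all $x\in X$;
- **(E2)** $s_h(X)\le s_h(a)$;
- **(E3)** $(S\setminus X)+a$ is feasible.

**Definition 2 (Occupancy-stable matching).** An edge $(a,h)$ is an *occupancy-blocking pair* of $M$ if $h\succ_a M(a)$ and $a$ can enter $M(h)$. We then say that it *blocks* $M$. A matching is *occupancy-stable* if no edge blocks it.

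To *resolve* such a pair with a witness $X$ is to move $a$ to $h$ and leave the agents of $X$ unmatched.

The usual way to prove existence is to give each hospital a substitutable choice function, that is, one under which an agent rejected from a set is rejected from all its supersets. The hospital in Fig. 1 shows that this approach fails here. Call a feasible set $S\subseteq F$ *settled in $F$* if no member of $F\setminus S$ can enter it.

$$[4]\ \ h:\quad b_1\,(3)\ \succ\ b_2\,(2)\ \succ\ b_3\,(2)\ \succ\ b_4\,(1)$$

**Figure 1.** A hospital with its capacity in square brackets and its sizes in parentheses.

**Proposition 3.** *The following hold for the hospital in Fig. 1.*

1. *The sets $\{b_1,b_4\}$ and $\{b_2,b_3\}$ are settled in $\{b_1,b_2,b_3,b_4\}$.*
2. *If $b_3,b_4\in F$ and $S$ is settled in $F$, then $S$ is $\{b_1,b_4\}$, $\{b_2,b_3\}$ or $\{b_3,b_4\}$. The last case occurs only if $F=\{b_3,b_4\}$.*

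*Proof.* From $\{b_1,b_4\}$, agents $b_2$ and $b_3$ may displace only $b_4$, which frees too little room. At $\{b_2,b_3\}$ the hospital is full, so $b_1$ would need a witness of size exactly $3$, and $b_4$ may displace nobody. This proves the first part.

The other feasible sets are $\{b_2,b_4\}$, $\{b_3,b_4\}$ and the sets with at most one agent. One of $b_3,b_4$ can be added to any set with at most one agent. Agent $b_3$ can enter $\{b_2,b_4\}$ by displacing $b_4$. Finally, $b_1$ can enter $\{b_3,b_4\}$ by displacing $b_3$, and $b_2$ can enter it by displacing $b_4$. ∎

A choice function that always returns a settled set must therefore reject $b_3$ from $\{b_1,b_3,b_4\}$ and reject $b_4$ from $\{b_2,b_3,b_4\}$. Yet it must accept one of the two when all four agents apply. Hence it is not substitutable.

### 1.2 Our results

**Existence.** Our first theorem places no restriction on sizes or preferences.

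**Theorem 4.** *Every HRDS instance has an occupancy-stable matching. One can be computed with at most $m$ proposals, in polynomial time given an NP oracle.*

The proof rests on one property of Definition 1: an agent that cannot enter a hospital still cannot do so after other agents have entered. The same property gives the next theorem, which to our knowledge is new for HRS as well.

**Theorem 5.** *The following hold in every HRDS instance.*

1. *From any matching, some sequence of at most $2m$ resolutions leads to an occupancy-stable matching.*
2. *Let $M$ be occupancy-stable, and add new agents at arbitrary places in the hospitals' lists. The enlarged instance has an occupancy-stable matching $M'$ with $O_{M'}(h)\ge O_M(h)$ for every hospital $h$.*

By the first part, repeatedly resolving a uniformly random pair with a uniformly random witness reaches an occupancy-stable matching with probability one. The second part cannot be obtained by rerunning the algorithm of [3]. If two agents of size $s\ge2$ fill a hospital and an agent of size $s+1$ arrives, that algorithm lowers the occupancy from $2s$ to $s+1$.

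**Computation.** Let $\Delta$ be the largest difference between two sizes of the same agent. Thus HRS is the case $\Delta=0$.

**Theorem 6.** *The following hold for HRDS.*

1. *An occupancy-stable matching can be computed in time polynomial in $\Delta$ and the input length.*
2. *For $0<\varepsilon\le1$, one can round each size up by a factor of at most $1+\varepsilon$ and compute an occupancy-stable matching of the rounded instance, in time polynomial in $1/\varepsilon$ and the input length.*

The first part allows exponentially large sizes. In the second, the matching respects the capacities under the true sizes, but its stability refers to the rounded sizes.

In general the oracle in Theorem 4 is needed in its full strength. Recall that $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle. We call a search problem *$\mathrm{FP}^{\mathrm{NP}}$-complete* if a solution can be found in this class, and every function in the class can be computed in polynomial time by constructing one instance and reading an arbitrary solution of it. A *single-seat* hospital has capacity $1$ and gives every neighbour size $1$.

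**Theorem 7.** *With binary sizes, finding an occupancy-stable matching in an HRDS instance is $\mathrm{FP}^{\mathrm{NP}}$-complete. This holds when each agent lists at most three hospitals, under either one of the following restrictions:*

- *(a) any two sizes of the same agent are within a factor $1+\varepsilon$, for a fixed $\varepsilon>0$;*
- *(b) each agent has the same size at all hospitals other than single-seat hospitals.*

The theorem concerns finding *any* occupancy-stable matching, with nothing to optimise. It implies that the problem does not reduce to a problem in TFNP, and hence to none in PPAD or PLS, unless $\mathrm{NP}=\mathrm{coNP}$.

**Sizes on both sides.** In the *two-sided* model, each agent $a$ also has a capacity $q(a)$ and assigns a size $s_a(h)$ to each neighbour. A matching is a set of edges that is feasible at every vertex. An edge outside the matching blocks it if each endpoint can enter the set held by the other. An agent is *counting* if all sizes that it assigns are $1$. HRDS is the case of counting agents with capacity $1$.

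**Theorem 8.** *A two-sided instance in which all agents are counting has an occupancy-stable matching. If exactly one agent is not counting, there may be none, even when all other agents have capacity $1$. Deciding existence in this case is $\Sigma_2^p$-complete for binary sizes and NP-complete for unary sizes.*

### 1.3 Related work

The closest results are the existence theorems of Balasundaram et al. [3] and Rodríguez and Manlove [16], both for sizes that do not depend on the hospital. The latter paper uses the name *pair-size stability* and treats course allocation, in which courses are counting agents and students are hospitals. Theorem 8 extends existence in that model, with credit limits and course quotas, to credits that depend on the student. Delacrétaz [8] studied the same notion for sizes $1$ and $2$, and Aziz et al. [2] studied related notions for refugee allocation. The coalitional strengthenings introduced in [16] can fail to exist already in HRS, and finding them is NP-hard [10, 16].

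Rodríguez and Manlove also proved that testing a *given* matching for occupancy stability is coNP-complete. This alone does not make the search problem hard, since in HRS one can avoid the difficult matchings. Our reduction forces every occupancy-stable matching to answer a sequence of subset-sum questions, each depending on the earlier answers. Table 1 summarises the results.

| Model | Always exists | Unary sizes | Binary sizes |
|---|---|---|---|
| HRS | yes [3, 16] | polynomial [3, 16] | polynomial [3, 16] |
| HRDS | yes, Thm. 4 | polynomial, Thm. 6 | $\mathrm{FP}^{\mathrm{NP}}$-complete, Thm. 7 |
| Two-sided | no, Thm. 8 | NP-complete, Thm. 8 | $\Sigma_2^p$-complete, Thm. 8 |

**Table 1.** The complexity of finding an occupancy-stable matching (first two rows) and of deciding whether one exists (last row).

Knapsack constraints have been studied under other notions of stability. Dean, Goemans and Immorlica [7] and Nguyen, Nguyen and Teytelboym [15] obtain stability by allowing capacities to be violated. Kawase and Iwasaki [11] allow hospital-dependent sizes and obtain approximate stability for cardinal utilities. They also prove $\Sigma_2^p$-hardness results for the existence of exactly stable matchings in that setting.

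We borrow three ideas. Deferred acceptance with an online rule at each hospital, in place of a choice function, is the framework of [11]. Asking only that *some* valid choice preserve earlier rejections is in the spirit of the weak substitutability of Che, Kim and Kojima [4]. Paths to stability originate with Roth and Vande Vate [17], and our two-phase path follows that of Ackermann et al. [1] for stable marriage.

## 2 Our algorithm

For distinct sets $T,T'\subseteq\mathcal N(h)$, call $T$ *lexicographically better* than $T'$ if the agent that $h$ prefers most in their symmetric difference belongs to $T$. This is a total order. In Algorithm 1, a hospital that receives a proposal keeps the best available set that fits and does not lower its occupancy. The set $R$ records rejections.

---

**Algorithm 1** Deferred acceptance with non-decreasing occupancy

**Input:** an HRDS instance and a matching $M_0$ in which no matched agent belongs to an occupancy-blocking pair, such as $M_0=\emptyset$

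1. $M\gets M_0$ and $R\gets\{(a,h): a\text{ is matched in }M_0\text{ and }h\succ_a M_0(a)\}$
2. **while** some unmatched agent $a$ has an edge outside $R$ **do**
3. &emsp; $a$ proposes to its most preferred hospital $h$ with $(a,h)\notin R$; let $S=M(h)$
4. &emsp; let $T$ be the lexicographically best subset of $S+a$ with $s_h(S)\le s_h(T)\le q(h)$
5. &emsp; $M(h)\gets T$, and add $(x,h)$ to $R$ for every $x\in(S+a)\setminus T$
6. **return** $M$

---

Line 4 is well defined because $S$ itself is a candidate. After a proposal, its edge stays in $M\cup R$ and is not used for another proposal. Hence there are at most $m$ iterations.

**Proposition 9.** *In line 4, either $T=S$, or $T=(S\setminus X)+a$ where $X$ is a witness for $a$ entering $S$. No agent of $(S+a)\setminus T$ can enter $T$.*

*Proof.* Suppose that $T\ne S$, and let $X=S\setminus T$. Sizes are positive and $s_h(T)\ge s_h(S)$, so $a\in T$. The bounds in line 4 give (E2) and (E3). Since $T$ is lexicographically better than $S$, agent $a$ is the most preferred member of $X+a$, which gives (E1).

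If some $x\in(S+a)\setminus T$ could enter $T$ with a witness $Y$, then $(T\setminus Y)+x$ would be a better candidate in line 4. ∎

### 2.1 Occupancy-stable matchings

**Lemma 10.** *Suppose that $a$ can enter $S$ at $h$ with witness $X$, and let $T=(S\setminus X)+a$. If an agent $r\notin S+a$ can enter $T$, then $r$ can enter $S$.*

*Proof.* Let $Y$ be a witness for $r$ entering $T$.

Suppose first that $a\notin Y$. Then $Y\subseteq S$, and $Y$ satisfies (E1) and (E2) for $r$. As $s_h(S)\le s_h(T)$, we have
$$s_h(S)-s_h(Y)+s_h(r)\le s_h(T)-s_h(Y)+s_h(r)\le q(h).$$
So $Y$ is a witness for $r$ entering $S$.

Suppose now that $a\in Y$, and let $Y'=(Y-a)\cup X\subseteq S$. We have $r\succ_h a\succ_h x$ for all $x\in X$, so (E1) holds for $Y'$. Since $s_h(X)\le s_h(a)$, we have $s_h(Y')\le s_h(Y)\le s_h(r)$, which is (E2). Finally, $S\setminus Y'=T\setminus Y$, which gives (E3). ∎

**Lemma 11.** *The output $M$ of Algorithm 1 is occupancy-stable, and $O_M(h)\ge O_{M_0}(h)$ for every $h$.*

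*Proof.* Occupancies never decrease, by line 4. The sets $M$ and $R$ are always disjoint. We claim that the following invariant holds:

> $(*)$ If $(r,h)\in R$, then $r$ cannot enter $M(h)$.

Initially this is the assumption on $M_0$. An iteration affects only the hospital $h$ that receives the proposal. The pairs newly added to $R$ satisfy $(*)$ by Proposition 9. A pair $(r,h)$ already in $R$ has $r\notin S+a$, so it continues to satisfy $(*)$ by Proposition 9 and Lemma 10.

At termination, every edge $(a,h)$ with $h\succ_a M(a)$ lies in $R$. For a matched agent this follows from lines 1 and 3, and for an unmatched agent from line 2. By $(*)$, no edge blocks $M$. ∎

An *interval query* asks whether a given set of agents has a subset whose size at $h$ lies in a given interval $[L,U]$. This is an NP question. To execute line 4, scan $S+a$ in the order of $h$. Keep an agent exactly when it and the agents already kept can be completed, using later agents, to a set with size in $[s_h(S),q(h)]$. This takes at most $n$ interval queries. Together with Lemma 11 for $M_0=\emptyset$, this proves Theorem 4.

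We remark that the proof also applies when sizes are non-zero vectors of non-negative integers, capacities are vectors, and all inequalities are read coordinatewise. Thus existence holds for hospitals that offer several services and refuse to lower the use of any of them.

### 2.2 Paths to occupancy stability

*Proof of Theorem 5.* For the first part, start from any matching. As long as some *matched* agent belongs to an occupancy-blocking pair, resolve such a pair. In this phase unmatched agents stay unmatched, and each step moves a matched agent up its list. So the phase ends within $m$ steps, with a valid input for Algorithm 1. Now run the algorithm. By Proposition 9, each of its at most $m$ iterations either leaves the matching unchanged or resolves an occupancy-blocking pair. The result is occupancy-stable by Lemma 11.

For the second part, only new agents can block $M$ in the enlarged instance, and they are unmatched. Apply Lemma 11 with $M_0=M$. ∎

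### 2.3 Computation without an oracle

*Proof of Theorem 6(1).* We combine Algorithm 1 with the largest-first scheme of [3]. Discard isolated agents, and associate with each agent $a$ the real interval $[\min_h s_h(a),\max_h s_h(a)]$. The connected components of the union of these intervals partition the agents into classes $\mathcal A_1,\dots,\mathcal A_f$, numbered from largest to smallest. Each component has length at most $n\Delta$. At every hospital, agents of an earlier class are strictly larger than agents of a later class.

For $k=1,\dots,f$, run Algorithm 1 on $\mathcal A_k$ with the capacities left by the earlier classes. (A remaining capacity of zero causes no difficulty.) Let $M_k$ be the result, and let $M=\bigcup_k M_k$.

Suppose that $(a,h)$ blocks $M$ with witness $X$, where $a\in\mathcal A_k$. By (E2), $X$ contains no agent of an earlier class. The feasible set $(M(h)\setminus X)+a$ therefore contains all agents of earlier classes at $h$, as well as $(M_k(h)\setminus X)+a$. So $X\cap\mathcal A_k$ is a witness for $a$ entering $M_k(h)$ under the capacities of round $k$. Since $M(a)=M_k(a)$, this contradicts Lemma 11.

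It remains to answer interval queries within one class. If $\sigma$ is the left end of its component, then any $t$ of its agents have total size in $[t\sigma,\,t\sigma+tn\Delta]$. Hence there are at most $(n+1)(n^2\Delta+1)$ distinct subset sums, and we can list them by adding one agent at a time. ∎

*Proof of Theorem 6(2).* Let $b=\lceil\log_2(1/\varepsilon)\rceil$ and $K=2^{b+1}\le4/\varepsilon$. Round each size $s$ up to a multiple of $2^e$, where $e=\max\{0,\lfloor\log_2 s\rfloor-b\}$. The result is at most $(1+\varepsilon)s$ and at most $K2^e$.

To answer an interval query, it suffices to find the largest subset sum not exceeding $U$. We use the usual dynamic program on lists of partial sums, taking the agents in non-increasing order of $e$. After an agent with exponent $e$, all partial sums are multiples of $2^e$, and the remaining agents have total size $\rho\le nK2^e$. Discard the sums above $U$. Among the sums that are at most $U-\rho$, keep only the largest, since all remaining agents can be added to it. At most $nK+1$ sums survive, and the optimum is preserved. ∎

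## 3 Hardness of finding an occupancy-stable matching

Membership in $\mathrm{FP}^{\mathrm{NP}}$ follows from Theorem 4. For hardness we use two known facts.

**Fact 12 (Krentel [13]).** *Computing the lexicographically largest satisfying assignment of a Boolean formula, or reporting that there is none, is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

The formula may be taken to be in 3-CNF, by placing the auxiliary variables of the standard conversion last.

**Fact 13 (the standard reduction to Subset Sum; see [6, Section 34.5.5]).** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a positive target $\tau$ and a list of positive integers, consisting of a pair $t_j,f_j$ for each variable and some additional entries, with the following properties. Every sublist with sum $\tau$ contains exactly one entry of each pair. A choice of one entry from each pair can be completed to sum $\tau$ by additional entries if and only if the corresponding assignment satisfies $\varphi$, where $t_j$ stands for true and $f_j$ for false.*

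We build the reduction from two gadgets.

**Relays.** A *relay* is a hospital whose neighbours are divided into *senders* and $k\ge1$ *receivers*. It has capacity $k$, gives size $k$ to each sender and size $1$ to each receiver, and ranks senders above receivers. It is the last choice of each sender and the first choice of each receiver.

In a given matching, a sender is *refused* if it is not matched to a hospital that it prefers to the relay. The relay *fires* if some sender is refused. A receiver is *released* if it is not matched to the relay. An agent that is not a receiver of any relay always counts as released.

**Lemma 14.** *In an occupancy-stable matching, a relay that fires releases all its receivers, and a relay that does not fire releases none.*

*Proof.* Suppose that a sender is refused. If the relay held no sender, the refused sender would be unmatched and could enter by displacing everyone there. So the relay holds a sender, which fills it. If no sender is refused, the relay holds no sender. It then has room for all receivers and is their first choice, so it holds all of them. ∎

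**Testers.** A *tester* with target $\tau$ has a hospital $h$ whose neighbours are a *probe* $a$, a *guard* $u$ and a set $P$ called the *pool*. It also has a relay $g$ with sole sender $u$ and sole receiver $a$. The lists are given in Fig. 2.

$$
\begin{aligned}
a&:\ g\succ h\succ\langle\text{relay}\rangle &\qquad\qquad [q(h)]\ \ h&:\ a\,(\tau)\succ P\succ u\,(1)\\
u&:\ h\succ g & [1]\ \ g&:\ u\,(1)\succ a\,(1)\\
p\in P&:\ \langle\text{relay}\rangle\succ h\succ\langle\text{relay}\rangle
\end{aligned}
$$

**Figure 2.** A tester. Entries in angle brackets are optional, and the order within $P$ is arbitrary.

The probe is large at $h$, but at $g$ it is no larger than the guard. This disagreement lets the guard push the probe towards a full hospital.

**Lemma 15.** *Let $M$ be occupancy-stable, let $P'$ be the set of released pool agents, and suppose that $s_h(P')=q(h)$.*

1. *If some subset of $P'$ has size $\tau$, then $a\in M(h)$ and some agent of $P'$ is not at $h$.*
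2. *Otherwise $M(h)=P'$, and $a$ is matched to neither $g$ nor $h$.*

*Proof.* Suppose that $u\in M(h)$. Then $g$ does not fire, so $a$ is at $g$. Hence $M(h)-u$ is a subset of $P'$ of size less than $q(h)$, and there is an agent $p\in P'\setminus M(h)$. This agent prefers $h$ to $M(p)$. The set $\{u\}$ is a witness for $p$, because $p\succ_h u$, $s_h(u)=1\le s_h(p)$, and $M(h)-u+p\subseteq P'$. This contradicts stability.

So $u\notin M(h)$. It follows that $g$ fires and releases $a$. It also follows that $h$ is full, since otherwise $u$ could enter with the empty witness.

If $a\in M(h)$, then $M(h)-a$ is a subset of $P'$ of size $q(h)-\tau$. So $P'\setminus M(h)$ has size exactly $\tau$, and in particular it is non-empty. If $a\notin M(h)$, then $M(h)=P'$ and $h\succ_a M(a)$. A subset of $P'$ of size $\tau$ would be a witness for $a$, so there is none. These two cases give the two statements. ∎

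We say that the tester *answers yes* in the first case and *answers no* in the second. A relay whose senders are the pool agents fires exactly when the answer is yes. A relay whose sole sender is the probe fires exactly when the answer is no.

**The reduction.** Let $w_1,\dots,w_k$ and $\tau$ be positive integers, with $k\ge2$, and put $B=\tau+1$. A *solution* is a vector $\xi\in\{0,1\}^k$ with $\sum_j\xi_jw_j=\tau$.

Create $k$ testers with target $\tau$. Tester $i$ has hospital $h_i$, probe $a_i$ and pool $P_i$. For each $i<k$, create a relay $\mathit{yes}_i$ whose senders are the agents of $P_i$, and a relay $\mathit{no}_i$ whose sole sender is $a_i$. The pools are disjoint. The pool $P_i$ consists of the following agents, with sizes measured at $h_i$:

- for each $j>i$, one agent of size $w_j$ that is not a receiver;
- for each $j<i$, two receivers of $\mathit{no}_j$, of sizes $w_j$ and $B$;
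- for each $j<i$, one receiver of $\mathit{yes}_j$, of size $w_j+B$.

Set $q(h_i)=\sum_{j\ne i}w_j+(i-1)B$. The instance has $O(k^2)$ agents.

**Lemma 16.** *Suppose that a solution exists, and let $\xi$ be the lexicographically smallest one. In every occupancy-stable matching $M$, we have $a_i\in M(h_i)$ if and only if $\xi_i=0$.*

*Proof.* We show by induction on $i$ that Lemma 15 applies to tester $i$, and that its answer is yes exactly when $\xi_i=0$.

By the induction hypothesis, exactly one of $\mathit{yes}_j$ and $\mathit{no}_j$ fires for each $j<i$. Either relay releases agents of total size $w_j+B$ in $P_i$. So the released agents of $P_i$ have total size $q(h_i)$, and Lemma 15 applies.

An agent of size at least $B$ belongs to no set of size $\tau$. Apart from agents of sizes $B$ and $w_j+B$, the released agents are one agent of size $w_j$ for each $j$ in
$$J=\{j<i:\xi_j=1\}\cup\{j:j>i\}.$$
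So the answer is yes exactly when some solution is supported on $J$. If $\xi_i=0$, then $\xi$ is such a solution. If $\xi_i=1$, such a solution $\xi'$ would satisfy $\xi'_j\le\xi_j$ for $j<i$ and $\xi'_i<\xi_i$, contradicting the choice of $\xi$. ∎

Given a 3-CNF formula, apply this construction to the list of Fact 13, with $f_1,f_2,\dots$ placed first and in that order. From any occupancy-stable matching, set variable $j$ to true exactly when $a_j\in M(h_j)$. If the formula is satisfiable, Lemma 16 shows that this is its lexicographically largest satisfying assignment. If it is unsatisfiable, we detect this by evaluating it on the assignment. By Fact 12, the search problem is $\mathrm{FP}^{\mathrm{NP}}$-complete. It remains to impose the restrictions.

**Lemma 17.** *Fix either restriction of Theorem 7. Every HRDS instance $G$ can be transformed in polynomial time into an instance $G'$ that satisfies it and in which each agent lists at most three hospitals. Any occupancy-stable matching of $G'$ yields one of $G$ in polynomial time.*

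*Proof.* Consider an agent $a$ with list $h_1\succ\dots\succ h_d$. Replace it by a chain of agents $a^0,\dots,a^L$, and choose indices $0=i_1<\dots<i_d=L$. The agent $a^{i_j}$, called the $j$-th *representative*, takes the rank and size of $a$ at $h_j$. For $1\le t\le L$, add a *link* hospital $\ell_t$ with list $a^{t-1}\succ a^t$. Its capacity and both its sizes equal a number $\sigma_t$, chosen below. The list of $a^t$ consists of $\ell_t$, then its original hospital, then $\ell_{t+1}$, omitting those that do not exist.

Let $M'$ be occupancy-stable in $G'$. If $t\ge1$ and $a^t$ is not at its first choice $\ell_t$, then $\ell_t$ must hold $a^{t-1}$. Repeating this argument, every $a^i$ with $i<t$ is at its last choice $\ell_{i+1}$. Hence at most one representative of $a$ is at an original hospital, and in that case each earlier representative prefers its original hospital to its partner.

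Suppose instead that no representative of $a$ is at an original hospital. Each $a^{t-1}$ can displace $a^t$ from $\ell_t$. By induction on $t$, each $a^{t-1}$ is therefore at $\ell_t$, and $a^L$ is unmatched. So every representative prefers its original hospital to its assignment.

Let $M$ assign $a$ to the original hospital that holds one of its representatives, if there is one. In both cases above, $h_j\succ_a M(a)$ implies that the $j$-th representative prefers $h_j$ to its assignment in $M'$. Moreover, $M'(h_j)$ is a copy of $M(h_j)$. An edge blocking $M$ would thus give an edge blocking $M'$, so $M$ is occupancy-stable.

For restriction (b), take $L=d-1$ and all $\sigma_t=1$. The links are single-seat hospitals, and each new agent has just one other hospital.

For restriction (a), we may assume that $\varepsilon\le1$ is rational. First multiply all sizes and capacities of $G$ by $\lceil2/\varepsilon\rceil$, which does not affect stability. Every integer $\sigma\ge2/\varepsilon$ satisfies $\lfloor(1+\varepsilon)\sigma\rfloor\ge(1+\varepsilon/2)\sigma$. Hence $s_{h_j}(a)$ and $s_{h_{j+1}}(a)$ are the ends of a sequence of $O(\varepsilon^{-1}\log s_{\max})$ integers in which consecutive terms are within a factor $1+\varepsilon$. Here $s_{\max}$ is the largest scaled size. Use this sequence for the links between the $j$-th and $(j+1)$-th representatives. Each representative then has a single size, and each other agent has two sizes within a factor $1+\varepsilon$. ∎

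This completes the proof of Theorem 7.

## 4 Hardness with sizes on both sides

We first prove the existence statement of Theorem 8. Suppose that all agents are counting. Run Algorithm 1 from the empty matching, letting an agent $a$ propose along its best edge outside $M\cup R$ whenever it holds fewer than $q(a)$ hospitals. The proof of $(*)$ is unchanged, so no edge of $R$ blocks the output. If an edge $(a,h)$ is outside $M\cup R$ at termination, then $a$ holds $q(a)$ hospitals and prefers all of them to $h$. So this edge does not block either.

**An unstable gadget.** In Fig. 3, both the hospital $d_0$ and the agent $c$ are copies of Fig. 1.

$$
\begin{aligned}
b_1&:\ d_4\succ d_0 &\qquad\qquad [1]\ d_1&:\ b_3\succ c\\
b_2&:\ d_3\succ d_0 & [1]\ d_2&:\ b_4\succ c\\
b_3&:\ \langle\mathit{alarm}\rangle\succ d_0\succ d_1 & [1]\ d_3&:\ c\succ b_2\\
b_4&:\ \langle\mathit{alarm}\rangle\succ d_0\succ d_2 & [1]\ d_4&:\ c\succ b_1
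\end{aligned}
$$
$$
\begin{aligned}
{}[4]\ \ c&:\ d_1\,(3)\succ d_2\,(2)\succ d_3\,(2)\succ d_4\,(1)\\
{}[4]\ \ d_0&:\ b_1\,(3)\succ b_2\,(2)\succ b_3\,(2)\succ b_4\,(1)
\end{aligned}
$$

**Figure 3.** The unstable gadget. Sizes and capacities not shown are $1$. The optional relay $\mathit{alarm}$ has receivers $b_3$ and $b_4$.

**Lemma 18.** *In an instance containing the gadget, no occupancy-stable matching releases both $b_3$ and $b_4$. If a matching assigns both to the alarm and consists of*
$$N=\{(b_1,d_0),\ (b_2,d_3),\ (c,d_1),\ (c,d_4)\}$$
*on the rest of the gadget, then no edge of the gadget blocks it.*

*Proof.* Suppose that $M$ is occupancy-stable and releases $b_3$ and $b_4$. Let $F$ be the set of agents that are at $d_0$ or prefer $d_0$ to their assignment. Let $F_c$ be the set of hospitals that hold $c$ or that $c$ can enter. Then $b_3,b_4\in F$ and $d_3,d_4\in F_c$. By stability, $M(d_0)$ is settled in $F$ and $M(c)$ is settled in $F_c$. Proposition 3 applies to both sets and leaves three cases.

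- **$M(d_0)=\{b_1,b_4\}$.** Agent $b_3$ is at $d_1$, since otherwise $(b_3,d_1)$ blocks. Also $d_2\in F_c$, since $b_4$ is not at $d_2$. Proposition 3 gives $M(c)=\{d_2,d_3\}$. Then $d_4$ is empty and $(b_1,d_4)$ blocks.
- **$M(d_0)=\{b_2,b_3\}$.** In the same way, $b_4$ is at $d_2$ and $d_1\in F_c$. Hence $M(c)=\{d_1,d_4\}$. Then $d_3$ is empty and $(b_2,d_3)$ blocks.
- **$M(d_0)=F=\{b_3,b_4\}$.** Then $b_1$ is at $d_4$ and $b_2$ is at $d_3$. But $M(c)$ contains $d_3$ or $d_4$ by Proposition 3, so a capacity is exceeded.

For the second statement, $b_2,b_3,b_4$ have their first choices, and $d_4$ prefers $c$ to $b_1$. By Proposition 3, neither $d_2$ nor $d_3$ can enter $\{d_1,d_4\}$ at $c$. ∎

Without the alarm, $b_3$ and $b_4$ are always released. The gadget is then an instance with five agents and five hospitals that has no occupancy-stable matching.

**The reduction.** The existence problem is in $\Sigma_2^p$, because a blocking edge is certified by its two witnesses. For hardness we use the following $\Sigma_2^p$-complete problem [18, 19]: given a 3-CNF formula $\varphi(y,z)$, is there an assignment to $y=(y_1,\dots,y_k)$ for which $\varphi(y,\cdot)$ is unsatisfiable?

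Take the list and the target $\tau$ of Fact 13, and let $B$ exceed $\tau$ plus the largest entry. The instance has the following parts, and every agent other than $c$ is counting with capacity $1$.

- For each $y_j$ there is a hospital $v_j$ of capacity $2$ with list $p_j\,(1)\succ\bar p_j\,(2)$. Both agents rank $v_j$ first. Agent $p_j$ is the sole sender of a relay $\mathit{true}_j$, and $\bar p_j$ is the sole sender of a relay $\mathit{false}_j$.
- There is one tester with target $\tau$, whose probe lists only $g$ and $h$. For each $y_j$, its pool has two receivers of $\mathit{true}_j$, of sizes $t_j$ and $B-t_j$, and two receivers of $\mathit{false}_j$, of sizes $f_j$ and $B-f_j$. Each remaining entry of the list gives a pool agent of that size that is not a receiver. The capacity $q(h)$ is $kB$ plus the sum of these remaining entries.
- There is one copy of Fig. 3. The senders of its alarm are the pool agents.

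**Lemma 19.** *The instance has an occupancy-stable matching if and only if $\varphi(y,\cdot)$ is unsatisfiable for some $y$.*

*Proof.* Let $M$ be occupancy-stable. Lemmas 14 and 15 remain valid, since $c$ is adjacent to no relay or tester. Hospital $v_j$ cannot hold both its agents and cannot be empty. So exactly one of $\mathit{true}_j$ and $\mathit{false}_j$ fires, which defines an assignment $y$. The released pool agents have total size $q(h)$, and those of size $B-t_j$ or $B-f_j$ are larger than $\tau$. By Fact 13, some set of released pool agents has size $\tau$ exactly when $\varphi(y,\cdot)$ is satisfiable. In that case the alarm would fire by Lemma 15, contradicting Lemmas 14 and 18.

Conversely, suppose that $\varphi(y,\cdot)$ is unsatisfiable. For each $j$, match the relay corresponding to the value of $y_j$ to its sender. Match the other relay to its receivers, and match its sender to $v_j$. Assign all remaining pool agents to $h$, which they fill. Match the guard to $g$ and leave the probe unmatched. Finally, match $b_3$ and $b_4$ to the alarm and add $N$.

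By Lemma 18, we need only check the agents outside the gadget that miss their first choice.

- Agent $p_j$ cannot displace $\bar p_j$, by (E2), and $\bar p_j$ cannot displace $p_j$, by (E1). They do not fit together at $v_j$.
- A released receiver cannot enter its relay, which is filled by a preferred sender. This includes the probe at $g$.
- The guard cannot enter $h$, which is full and ranks it last.
- The probe cannot enter $h$, since it would need a witness of size exactly $\tau$, and none exists by Fact 13.

So the matching is occupancy-stable. ∎

**Unary sizes.** Here witnesses can be found by dynamic programming, so the problem is in NP. For hardness we reduce from 3-SAT [5, 12], assuming without loss of generality that each variable $y_j$ occurs with both signs. Keep the variable gadgets and the copy of Fig. 3. Replace the tester by one hospital of capacity $2$ for each clause, with three agents of size $1$, one for each literal. The agent for a literal $y_j$ is a receiver of $\mathit{false}_j$, and the agent for $\neg y_j$ is a receiver of $\mathit{true}_j$. Each of these agents ranks its clause hospital second and is a sender of the alarm.

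An occupancy-stable matching defines an assignment as before. If a clause were false, its three agents would be released and one of them would be refused. The alarm would then fire, contradicting Lemma 18. Conversely, under a satisfying assignment each clause hospital has room for all its released agents. Assign them there, and match the rest as in Lemma 19. The first two checks in that proof, together with Lemma 18, show that this matching is occupancy-stable. This completes the proof of Theorem 8.

**Discussion.** Occupancy-stable matchings exist because of a property of a single hospital, Lemma 10. A common scale of sizes is not needed for existence, but it lets an algorithm avoid the subset-sum questions contained in the definition. When hospitals disagree about sizes, even by a small factor, these questions can become unavoidable. Our hard instances use hospitals with long preference lists and many distinct sizes. The algorithm of Theorem 6(1) is also much slower than the algorithm of [3], and we leave open whether near-linear time is possible for every fixed $\Delta$.

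## References

1. H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing* 40, 2011.
2. H. Aziz, J. Chen, S. Gaspers and Z. Sun. Stability and Pareto optimality in refugee allocation matchings. *AAMAS*, 2018.
3. H. Balasundaram, J. B. Krishnashree, G. Limaye and M. Nasre. Stability notions for Hospital Residents with sizes. arXiv:2506.03638. Preliminary version in *FSTTCS*, 2025.
4. Y.-K. Che, J. Kim and F. Kojima. Weak monotone comparative statics. Early version of arXiv:1911.06442, 2019.
5. S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.
6. T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*, third edition. MIT Press, 2009.
7. B. C. Dean, M. X. Goemans and N. Immorlica. The unsplittable stable marriage problem. *IFIP TCS*, 2006.
8. D. Delacrétaz. Stability in matching markets with sizes. Working paper, 2019.
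9. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
10. Z. Hu and C. G. Plaxton. Hospitals/Residents with inseparable couples: finding a coalition-stable assignment is NP-hard. arXiv:2607.18634, 2026.
11. Y. Kawase and A. Iwasaki. Approximately stable matchings with general constraints. arXiv:1907.04163, 2019.
12. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
13. M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences* 36, 1988.
14. E. J. McDermid and D. F. Manlove. Keeping partners together: algorithmic results for the hospitals/residents problem with couples. *Journal of Combinatorial Optimization* 19, 2010.
15. H. Nguyen, T. Nguyen and A. Teytelboym. Stability in matching markets with complex constraints. *Management Science* 67, 2021.
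16. J. Rodríguez and D. Manlove. Course allocation with credits via stable matching. arXiv:2505.21229. Preliminary version in *SAGT*, 2025.
17. A. E. Roth and J. H. Vande Vate. Random paths to stability in two-sided matching. *Econometrica* 58, 1990.
18. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
19. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
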